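# Price Splitting Along Multicast Trees: A Short Convergence Proof with Explicit Timing Rules

Claude

*Autonomous unpublished manuscript*

**Key words** Multirate multicast, price splitting, minimax allocation, bisection

**Abstract** Stoenescu, Liu and Teneketzis proposed a distributed algorithm that divides fixed link prices among the users of a multicast tree. Their main theorem says that it finds the optimal service prices asymptotically. We give a short, self-contained proof for increasing, strictly concave, differentiable utilities and nonnegative link prices. Two timing conventions that are informal in the original are made explicit: a node pauses after $N$ bisection steps, and it breaks a tie only after its children have refined their answers. An example shows that neither convention can simply be dropped. Under these conventions every run is finite, and the final prices approach the set of optimal prices as $N\to\infty$. The same argument certifies the sign of any nonzero excess demand in finitely many steps.

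## 1 Introduction

In multirate multicast, the users of one transmission may receive it at different rates, and a link carries the largest rate requested below it. When capacity is sold at a price per unit of rate, the price of each shared link must be divided among its users. The right division depends on their utilities, which the network does not know.

Utility-based rate control for such networks is studied in [3, 5]. Stoenescu, Liu and Teneketzis [10, 11] treat it in two layers. The upper layer adjusts the link prices. The lower layer, their *price splitting algorithm*, divides fixed link prices by nested bisections. Theorem 1 of [10] asserts that this algorithm finds the optimal service prices asymptotically. The proof there describes the optimum through Lagrange multipliers and argues that the demand intervals exchanged by the nodes shrink to optimal rates. It then proves a sensitivity lemma for optimal prices and uses it to carry errors down the tree. We know of no other proof.

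The underlying optimization problem has a familiar form. With branch rates as variables, it is a separable convex problem under a tree order. Problems of this kind have centralized algorithms [2, 6] and minimax formulas for their solutions [1]. Equalizing the activities that receive a resource is the basic principle of minimax allocation [8]. It also underlies lexicographically optimal bases [4] and egalitarian cost sharing on trees [7]. These works do not analyze the algorithm of [10]. We borrow the equalization idea from this literature, but use no theorem from it or from [10].

Our contribution is a simpler proof for the algorithm of [10]. We define the demand of a subtree by a minimax recursion that makes no reference to optimality. Every interval sent by the algorithm contains this demand. When the algorithm comes to rest, each junction has either charged the whole price to the child with the larger demand or nearly equalized the two demands. Every limit of such states is optimal. The proof needs no multipliers, splitting trees or sensitivity lemma, and it yields the existence of optimal prices along the way.

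The word "asymptotically" needs care. The proof in [10] aims to bring each user's price within $\varepsilon$ of its optimum in finitely many steps. In doing so, it holds the share of an upper node fixed while the lower nodes continue. The algorithm also breaks ties once the intervals are "arbitrarily small". We state both conventions as rules, show that the claim fails if either is omitted, and prove it under them for all users simultaneously. The assumptions on the utilities are those of [10], and zero and infinite demands are allowed.

Section 2 states the problem, and Section 3 derives three properties of it. Section 4 describes the algorithm and states the theorems, and Section 5 concludes. The formal algorithm is in Appendix A, and the theorems are proved in Appendices B and C.

## 2 The Multicast Problem

### 2.1 Model and notation

Each link $l$ has a finite capacity $c_l$ and a fixed price $\lambda_l\ge 0$. The algorithm treats the multicast trees separately, so we consider one finite tree. Its root is the *source*, its leaves are the *receivers* or users, and its other branching points are the *junctions*.

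A receiver or junction $j$ is joined to its parent by a chain of links, its *branch*, with total price $\lambda_j$. Let $R$ be the set of receivers, let $R_j$ be the set of receivers at or below $j$, and put $\Lambda=\sum_j\lambda_j$. As in [10], we insert branches of price zero so that every junction has two children. This changes neither the costs nor the possible divisions of the prices.

**Assumption 1** *Each receiver $r$ has a utility $U_r$ on $[0,\infty)$ that is increasing, differentiable and strictly concave.*

Thus $U_r'$ is continuous and strictly decreasing. The *demand* $x_r(p)$ is its inverse, extended by $0$ for $p\ge U_r'(0)$ and by $\infty$ for $p\le \lim_{z\to\infty}U_r'(z)$. It is a continuous nonincreasing map from $[0,\infty)$ to $[0,\infty]$. For every $K>0$, the unique maximizer of $U_r(z)-pz$ on $[0,K]$ is $\min\{x_r(p),K\}$.

### 2.2 The optimization problem

A rate vector $z$ costs $C(z)=\sum_j\lambda_j\max_{r\in R_j}z_r$. The welfare problem at the given link prices is

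$$\max_{z\in[0,\infty)^R}\; W(z),\qquad W(z)=\sum_{r\in R}U_r(z_r)-C(z). \qquad\qquad \textbf{Max}(\lambda)$$

A *splitting* is a family of shares $\varphi_{j,r}\ge0$, $r\in R_j$, with $\sum_{r\in R_j}\varphi_{j,r}=\lambda_j$ for every $j$. It determines *service prices* $p_r=\sum_j\varphi_{j,r}$, demands $x_r=x_r(p_r)$, and branch rates $y_j=\max_{r\in R_j}x_r$. For every finite rate vector $z$,

$$C(z)-\sum_r p_rz_r=\sum_j\sum_{r\in R_j}\varphi_{j,r}\Big(\max_{h\in R_j}z_h-z_r\Big)\ \ge\ 0. \tag{2.1}$$

Following [10, footnote 2], a splitting and its service prices are *optimal* if (i) the payments $\sum_r p_rx_r$ equal the cost $C(x)$, and (ii) subject to this, total utility is maximal. By (2.1), condition (i) says that

$$\varphi_{j,r}>0\ \Longrightarrow\ x_r=y_j. \tag{2.2}$$

We call a splitting satisfying (2.2) *balanced*. If some demand is infinite, we take (2.2) as the meaning of (i).

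## 3 Properties of Optimal Splittings

**Property 1** All balanced splittings have the same demand vector $x^*$, so all of them are optimal. Problem $\textbf{Max}(\lambda)$ has a solution exactly when $x^*$ is finite, and then $x^*$ is its only solution.

The proof is the usual efficiency argument for personalized prices; see [9, Chapter 11].

*Proof* Take a balanced splitting and $K>0$, and put $x_r^K=\min\{x_r,K\}$. Truncation preserves (2.2), so (2.1) vanishes at $x^K$. For every other $z\in[0,K]^R$,

$$W(z)\le\sum_r\big(U_r(z_r)-p_rz_r\big)<\sum_r\big(U_r(x^K_r)-p_rx^K_r\big)=W(x^K).$$

Hence $x^K$ is the unique maximizer of $W$ on $[0,K]^R$, whichever balanced splitting was chosen. Letting $K\to\infty$ gives all the assertions. □

Balanced splittings exist, as Appendix B will show. We write $y_j^*=\max_{r\in R_j}x_r^*$.

We now give every subtree a demand function. For a receiver put $X_r=x_r$. For a junction $v$ with children $a,b$ and a price $q\ge0$, put

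$$f(\alpha)=X_a(\lambda_a+\alpha q),\qquad g(\alpha)=X_b\big(\lambda_b+(1-\alpha)q\big),$$

$$X_v(q)=\min_{0\le\alpha\le1}\max\{f(\alpha),g(\alpha)\}. \tag{3.1}$$

The definition is symmetric in $a$ and $b$. It gives the lowest rate to which $v$ can hold its subtree by dividing $q$.

**Property 2** Every $X_j$ is continuous and nonincreasing. At a junction, for every $\alpha\in[0,1]$,

$$\min\{f(\alpha),g(\alpha)\}\le X_v(q)\le\max\{f(\alpha),g(\alpha)\}. \tag{3.2}$$

If $f(1)\ge g(1)$, then $X_v(q)=f(1)$.

So any trial division, however poor, encloses the demand of the junction.

*Proof* Use induction from the receivers upward. The maximum in (3.1) is continuous in $(\alpha,q)$ and nonincreasing in $q$. Its minimum over $[0,1]$ therefore exists, and is continuous and nonincreasing in $q$.

The upper bound in (3.2) is immediate. For the lower bound, note that $f(\beta)\ge f(\alpha)$ when $\beta\le\alpha$, and $g(\beta)\ge g(\alpha)$ when $\beta\ge\alpha$. Finally, $f\ge f(1)$ gives $X_v(q)\ge f(1)$, and $\alpha=1$ attains this value if $f(1)\ge g(1)$. □

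Suppose that every junction gives its children nonnegative fractions $\alpha_a,\alpha_b$ with sum one. Define prices from the top down by

$$q_j=\lambda_j\ \text{ for a child $j$ of the source},\qquad q_j=\lambda_j+\alpha_jq_v\ \text{ for a child $j$ of a junction $v$}. \tag{3.3}$$

All such prices lie in $[0,\Lambda]$.

**Property 3** Suppose that for every junction $v$ and each of its children $j$,

$$X_j(q_j)\le X_v(q_v),\quad\text{with equality if }\alpha_j>0. \tag{3.4}$$

Then $(q_r)_{r\in R}$ is a vector of optimal service prices, and $X_j(q_j)=y_j^*$ for all $j$.

*Proof* Some child of $v$ has a positive fraction, so $X_v(q_v)$ is the larger of its children's values. Hence $X_j(q_j)=\max_{r\in R_j}x_r(q_r)$ for all $j$.

Put $\varphi_{j,r}=\lambda_j\prod_k\alpha_k$, where $k$ runs over the nodes after $j$ on the path from $j$ to $r$. This is a splitting because sibling fractions sum to one. By (3.3), its service prices are the $q_r$. If $\varphi_{j,r}>0$, then (3.4) is an equality all along the path, so $x_r(q_r)=X_j(q_j)$. The splitting is therefore balanced, and Property 1 applies. □

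It remains to show that the algorithm satisfies the local condition (3.4) in the limit.

## 4 The Price Splitting Algorithm

### 4.1 One junction

Prices travel down the tree in Reset messages, and intervals of possible demands travel up. A junction that receives a price $q$ starts afresh and proceeds as follows.

1. It asks both children for their demands with no share of $q$, and calls the child with the larger demand $a$.
2. It charges all of $q$ to $a$ and compares again.
3. If the demand of $a$ is now the smaller one, it bisects on the fraction charged to $a$.
4. If the demand of $a$ is still the larger one, it keeps this division and relays the intervals of $a$.

A comparison is decided when the two intervals become disjoint. Since this may never happen, Steps 1 and 2 can also end by a *time-out*. Appendix A gives the details.

### 4.2 A three level example

The following example shows why timing matters. The source has one child $u$. The children of $u$ are receiver 1 and a junction $v$. Those of $v$ are receiver 2 and a junction $w$, and those of $w$ are receivers 3 and 4. Let $\lambda_v=0$, let all other branch prices be 1, and take

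$$U_r(z)=\theta_r\log(1+z),\qquad(\theta_1,\theta_2,\theta_3,\theta_4)=(40,50,4,5).$$

Divide $\lambda_u$ between receivers 1 and 2, and $\lambda_w$ between receivers 3 and 4, both in the ratio $1:2$. This splitting is balanced, with demands $(29,29,2,2)$. The unique optimal prices are therefore $(\frac43,\frac53,\frac43,\frac53)$.

*Nodes must pause.* Let every message take one unit of time, and let every node act as soon as it can. Receiver 2 always demands at least 24, while receivers 3 and 4 demand at most 4. Given a price $q\in[0,1]$, node $v$ therefore reaches Step 4 and reports $x_2(1+q)$ exactly within a bounded time, unless it is reset sooner. It only ever sends the price 1 to $w$.

Node $u$ bisects forever, because $\frac23$ is not dyadic, and each of its trials takes bounded time. Every trial resets $v$, and hence $w$. So $w$ never gets beyond a bounded number of bisection steps. Receiver 3 sees only finitely many prices, all dyadic, and stays a fixed distance from $\frac43$.

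*Time-outs must not be premature.* If Step 1 could be cut short at will, $v$ could choose $a=w$. It would then never reach Step 4, and at price 0 all its intervals would contain $[4,49]$. Node $u$ could time out, choose receiver 1, and wait in Step 2 forever, because $x_1(2)=19$. Receiver 1 would keep the price 2.

### 4.3 Timing rules and convergence

Fix any sequence of tolerances $\delta_N\to0$. A node that has received a Reset is *settled* if no message is in transit on or below its branch, and no node at or below it has a required step left to take. An *$N$-run* is an execution of the algorithm that obeys two rules.

**(R1)** After $N$ halvings of its bisection bracket since its latest Reset, a junction pauses. It keeps its current division and continues to report intervals. It may instead pause after any larger finite number of halvings.

**(R2)** A time-out is allowed only while the two intervals overlap, and only if both children are settled or both intervals have length at most $\delta_N$. In Step 1 it is required when both children are settled and the intervals still overlap.

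Rule (R1) makes explicit the holding of shares in the proof of [10, Theorem 1]. Rule (R2) quantifies the tie conventions of [10, Section 4.3 and footnotes 7 and 9]. Message delays are arbitrary but finite.

**Theorem 1** *Let Assumption 1 hold and let the link prices be nonnegative. Every $N$-run ends after finitely many steps. For each $\varepsilon>0$ there is an $N_0$ such that every $N$-run with $N\ge N_0$ ends with the receivers' prices within $\varepsilon$, in every coordinate, of a vector of optimal service prices.*

In particular, the final demands tend to $x^*$. The final price of $r$ tends to $U_r'(x_r^*)$ whenever $0<x_r^*<\infty$. If the demands are strictly decreasing, as in [10, Section 4.1], the optimal price vector is unique and the final prices converge to it.

The *excess demand* $z_l(\lambda)$ is the sum, over the trees that use link $l$, of their optimal rates on $l$, minus $c_l$. The next result corresponds to Theorem 2 of [10].

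**Theorem 2** *Under the same assumptions, the final state of an $N$-run gives explicit lower and upper bounds on each $y_j^*$, and these converge to $y_j^*$ as $N\to\infty$. Hence, if $z_l(\lambda)\ne0$, performing $N$-runs on all trees for $N=1,2,\dots$ certifies its sign in finitely many steps.*

## 5 Conclusion

Each junction of the price splitting algorithm solves the one-dimensional minimax problem (3.1). Under rules (R1) and (R2), this observation gives both the convergence of the service prices and a finite test for the sign of a nonzero excess demand. The analysis of the algorithm uses only continuity and monotonicity of the demands. Concavity supplies these two facts and identifies the limit as the welfare optimum.

# Appendices

## A Formal Setup

This is the algorithm of [10, Appendix A], with its dyadic updates written as a bisection bracket. Messages on a branch arrive in order, and required steps are taken in finite time.

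For each child $j$, its parent stores an interval $I_j$. This is the last interval received in answer to the latest Reset sent to $j$, or $[0,\infty]$ if none has arrived. Answers to earlier Resets are ignored. We write $I>J$ if every point of $I$ exceeds every point of $J$.

**Source.** Send Reset$(\lambda_j)$ to each child $j$.

**Receiver $r$.** Answer Reset$(q)$ with the one-point interval $\{x_r(q)\}$.

**Junction $v$.** On Reset$(q)$, abandon the current computation, set $D=[0,\infty]$, and begin Step 1.

- *Step 1.* Send Reset$(\lambda_j)$ to each child $j$. When the two intervals are disjoint, name the children $a,b$ so that $I_a>I_b$. On a time-out, name them arbitrarily. Go to Step 2.
- *Step 2.* Set $\alpha=1$ and send Reset$(\lambda_a+q)$ to $a$. When $I_a>I_b$, go to Step 4. When $I_b>I_a$, or on a time-out, set $[\alpha^-,\alpha^+]=[0,1]$ and go to Step 3.
- *Step 3.* Set $\alpha=(\alpha^-+\alpha^+)/2$. Send Reset$(\lambda_a+\alpha q)$ to $a$ and Reset$(\lambda_b+(1-\alpha)q)$ to $b$. When the intervals are disjoint, and unless paused, make a *halving*: set $\alpha^-=\alpha$ if $I_a>I_b$, set $\alpha^+=\alpha$ if $I_b>I_a$, and repeat Step 3.
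- *Step 4.* Send $I_a$, and every later interval from $a$, to the parent.

During Steps 2 and 3, whenever an interval arrives, $v$ intersects $D$ with the convex hull of $I_a\cup I_b$ and sends the new $D$ to its parent.

## B Proof of Theorem 1

Throughout Appendices B and C, differences of rates and lengths of intervals are measured after the change of scale $x\mapsto x/(1+x)$. This identifies $[0,\infty]$ with $[0,1]$, preserves order, and does not increase lengths. Each $X_j$ is then uniformly continuous on $[0,\Lambda]$. We write $o(1)$ for a quantity that tends to zero as $N\to\infty$, uniformly over all $N$-runs and all moments in them.

**Lemma 1** *Every interval that a node $j$ sends in answer to Reset$(q)$ contains $X_j(q)$.*

*Proof* This is clear for receivers. Assume it for the children of a junction $v$. In Steps 2 and 3 we have $f(\alpha)\in I_a$ and $g(\alpha)\in I_b$. By (3.2), each hull contains $X_v(q)$, and so does $D$. Step 4 is reached only if $f(1)>g(1)$. In that case $X_v(q)=f(1)\in I_a$ by Property 2. □

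**Lemma 2** *Whenever a node $j$ is settled in an $N$-run, $I_j$ has length $o(1)$. A settled junction is either in Step 4 or satisfies $f(\alpha)-g(\alpha)=o(1)$.*

*Proof* A settled receiver has reported a single point. Let $v$ be a settled junction, and assume the lemma for its children. They are settled too, so $I_a$ and $I_b$ have length $o(1)$. By (R2), $v$ is not in Step 1. If it is in Step 4, then $I_v=I_a$ and we are done.

Otherwise $I_v$ lies in the hull of $I_a\cup I_b$. These two intervals contain $f(\alpha)$ and $g(\alpha)$, so it suffices to prove $h(\alpha)=o(1)$, where $h=f-g$. This is immediate if they overlap.

If they are disjoint, $v$ has paused in Step 3, so $\alpha^+-\alpha^-\le2^{-N}$. We claim that

$$h(\alpha^-)\ge-o(1),\qquad h(\alpha^+)\le o(1). \tag{B.1}$$

By Lemma 1, a comparison decided by disjoint intervals is correct. At a time-out the intervals overlap and have length $o(1)$, by (R2) and the induction hypothesis, so the compared demands differ by $o(1)$. Thus (B.1) holds for any endpoint set by a halving. It holds for $\alpha^+=1$ by the way Step 2 ended. For $\alpha^-=0$, the outcome of Step 1 and monotonicity give

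$$f(0)=X_a(\lambda_a)\ge X_b(\lambda_b)-o(1)\ge X_b(\lambda_b+q)-o(1)=g(0)-o(1).$$

This proves (B.1). Across $[\alpha^-,\alpha^+]$, each child's price varies by at most $2^{-N}\Lambda$, so $h$ varies by $o(1)$. Hence $h(\alpha)=o(1)$. □

*Proof of Theorem 1* By (R1), each Reset received by a junction causes finitely many Resets to its children. Working downward, we see that a run contains finitely many Resets. A node sends at most one interval per Reset and one per interval received. Working upward, we see that the run contains finitely many intervals. So it ends, with every node settled.

At the end, each junction gives its children the fractions $\alpha_a=\alpha$ and $\alpha_b=1-\alpha$, and the prices held by the nodes satisfy (3.3). For every junction $v$ and child $j$,

$$X_j(q_j)\le X_v(q_v)+o(1),\qquad X_j(q_j)=X_v(q_v)+o(1)\ \text{ if }\alpha_j>0. \tag{B.2}$$

In Step 4 this holds because $X_v(q_v)=f(1)>g(1)$ and $\alpha_b=0$. Otherwise it follows from Lemma 2 and (3.2).

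Take any sequence of $N$-runs with $N\to\infty$. Along a subsequence, all the final fractions $\alpha_j\in[0,1]$ converge, and hence so do the prices. A fraction with a positive limit is eventually positive. By continuity, (B.2) therefore becomes (3.4) in the limit. By Property 3, the limiting receiver prices are optimal, and in particular a balanced splitting exists.

Thus no sequence of $N$-runs with $N\to\infty$ can keep its final prices at distance $\varepsilon$ or more from the set of optimal price vectors. This proves the theorem. □

**Discussion**

Lemmas 1 and 2 play the roles of the first two lemmas of [10]. Here they concern the explicit functions (3.1), so they can be proved before anything is known about the optimum. Checking (3.4) at all junctions at once then removes the need for the third lemma of [10], which bounds the response of optimal prices to a change in an upstream share.

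## C Proof of Theorem 2

Let $P(j)$ be the path from the source to $j$, excluding the source and including $j$. We first show that

$$y_j^*=\min_{k\in P(j)}X_k(\lambda_k). \tag{C.1}$$

This formula is analogous to the backward pass in [6]. Let $q^*$ be limiting prices from Appendix B, so that (3.4) holds for them. For $k\in P(j)$, Properties 2 and 3 give

$$y_j^*\le y_k^*=X_k(q_k^*)\le X_k(\lambda_k).$$

If $k$ is the last node of $P(j)$ with $q_k^*=\lambda_k$, then every later node has a positive fraction, and both inequalities are equalities. Such a node exists, because the first node of $P(j)$ has this property. This proves (C.1).

Now take the final state of an $N$-run, with prices $q_k$ and intervals $I_k=[b_k,B_k]$. Let $i$ be the last node of $P(j)$ with $q_i=\lambda_i$, and put

$$\underline y_j=\min_{k\in P(j)}b_k,\qquad \overline y_j=B_i.$$

By Lemma 1 and monotonicity, $b_k\le X_k(q_k)\le X_k(\lambda_k)$ and $B_i\ge X_i(\lambda_i)$. So (C.1) gives $\underline y_j\le y_j^*\le\overline y_j$.

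By (B.2), up to $o(1)$ the values $X_k(q_k)$ are nonincreasing along $P(j)$ and constant from $i$ onward. By Lemma 2, both bounds therefore equal $X_j(q_j)+o(1)$. Since they enclose $y_j^*$, both converge to it in $[0,\infty]$.

Finally, in the original scale, add these bounds over the trees that use link $l$, taking in each tree the branch that contains $l$. The two sums enclose $z_l(\lambda)+c_l$ and converge to it. If $z_l(\lambda)>0$, the lower sum eventually exceeds $c_l$. If $z_l(\lambda)<0$, the upper sum eventually falls below $c_l$. Either event certifies the sign, and each run is finite by Theorem 1. □
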